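# Pessimism in the Face of Ambiguity: Perturbed Leaders under the Worst Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for Follow-the-Perturbed-Leader (FTPL) rely on the joint distribution of the noise. Li, Kuhn and Taşkesen showed that a learner who prescribes only the marginals, and then uses their most favorable coupling, can attain the optimal regret $\mathcal O(\sqrt{KT})$ with $K$ arms and $T$ rounds. We ask whether there are marginals that work under *every* coupling. Such marginals exist, and we determine their best possible regret. For $K\ge3$ and $T\ge K^8$, it equals
$$\min\{2^{K/3}\,T^{2/3},\;K\,T^{3/4}\}$$
up to logarithmic factors. For every fixed $K\ge3$ it is $\Theta(T^{2/3})$, whereas for two arms it is $\Theta(\sqrt T)$. The first term is attained by heavy-tailed noise on slightly detuned lattices, and the second by noise on sparse random sets. In the lower bound, the adversary uses the optimistic coupling to hide most arms behind logarithmically many others. Under full information, the optimal regret is $\min\{T,KT^{2/3}\}$ up to a logarithmic factor.

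## 1 Introduction

In an adversarial multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds, sees only the reward of that arm, and competes with the best fixed arm. The optimal regret is of order $\sqrt{KT}$ [Auer et al., 2002; Audibert and Bubeck, 2009]. FTPL algorithms [Hannan, 1957; Kalai and Vempala, 2005] add a noise vector to the estimated cumulative rewards and pull the arm with the highest score. With independent noise of Fréchet type they attain the optimal rate [Honda et al., 2023; Lee et al., 2024].

Li, Kuhn and Taşkesen [2024] replace the noise distribution with a *marginal ambiguity set*, which consists of all couplings of $K$ given marginals. Their distributionally optimistic perturbation algorithm (DOPA) uses, in each round, the coupling that maximizes the expected top score. It reproduces separable Follow-the-Regularized-Leader methods, including optimal ones.

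In robust optimization, an ambiguity set usually describes what the decision maker does not control. This suggests the opposite question: how well can FTPL perform with the *worst* member of a marginal ambiguity set? The question arises whenever the perturbations of different arms come from sources of unknown dependence. It also asks how much of the stabilizing effect of noise can be obtained from the marginals alone.

One might expect linear regret. If the marginals are identical, then one coupling gives all arms the same perturbation, and the noise cancels. We show that carefully chosen marginals rule out such cancellations under all couplings at once.

**Contributions.** We determine the regret of the best marginals under their worst coupling. The table shows the rates for $K\ge3$ and $T\ge K^8$ up to logarithmic factors. Its first row is known, and we prove both the upper and the lower bounds in the others.

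| Choice of the coupling | Feedback | Optimal regret |
|---|---|---|
| By the learner, in each round (DOPA) | bandit | $\sqrt{KT}$ |
| By the adversary, once (Theorem 3.2) | bandit | $\min\{2^{K/3}T^{2/3},\,KT^{3/4}\}$ |
| By the adversary, once (Theorem 6.1) | full | $KT^{2/3}$ |
| By the adversary, in each round (Proposition 3.1) | either | $T$ |

The upper bounds need only sample access to the coupling. The lower bounds allow arbitrary marginals, with no smoothness or moment assumptions. We also show that rescaling a fixed smooth marginal, as in the Fréchet ambiguity sets of Li et al., cannot give a regret below order $T^{1-1/K}$.

**Related work.** The closest work is Li et al. [2024], which builds on the marginal distribution model of Natarajan et al. [2009]. The optimistic coupling goes back to Lai and Robbins [1976]. Dependent perturbations are also analyzed by Dudík et al. [2020], Melo and Müller [2023] and Negrea et al. [2027]. In these works the learner designs the dependence. We know of no earlier FTPL guarantee that holds uniformly over all couplings.

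We use the regret decomposition of Abernethy et al. [2014, 2015]. Our marginals prevent near-ties, as independent weights do in the isolation lemma of Mulmuley et al. [1987]. They do so through supports whose translates barely overlap, an idea familiar from optical orthogonal codes [Chung et al., 1989].

**Notation.** We write $[K]=\{1,\dots,K\}$ and use $e_k$ for the $k$-th basis vector. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. For a distribution function $F_k$ with quantile function $F_k^{-1}$, the *block* $(a,b)$ of arm $k$ is the image of the Lebesgue measure on $(a,b)$ under $F_k^{-1}$. We specify couplings by assigning parts of the marginals to disjoint events. Whatever remains unassigned is coupled arbitrarily.

## 2 Multi-Armed Bandits

In round $t$, a non-oblivious environment chooses rewards $r_t\in[-1,0]^K$ based on the past, and the learner pulls an arm $a_t$. We call $-r_{t,k}$ the *loss* of arm $k$. The regret is
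$$\mathcal R(T)=\max_{k\in[K]}\mathbb E\sum_{t=1}^T r_{t,k}-\mathbb E\sum_{t=1}^T r_{t,a_t}.$$

Fix a noise distribution $\mathbb Q$ on $\mathbb R^K$, and let $z\sim\mathbb Q$. Arm $k$ *wins at* $u\in\mathbb R^K$ if it is the smallest index that maximizes the score $u_k+z_k$. The *margin* is the difference between the two highest scores. Let $p_k(u)$ be the probability that $k$ wins at $u$.

> **Algorithm 1 (FTPL with noise distribution $\mathbb Q$).** Set $\hat u_0=0$. For $t=1,\dots,T$:
> 1. Draw $a_t\sim p_t=p(\hat u_{t-1})$.
> 2. Set $\hat r_t=(r_{t,a_t}/p_{t,a_t})\,e_{a_t}$ and $\hat u_t=\hat u_{t-1}+\hat r_t$.

The marginal ambiguity set induced by distribution functions $F_1,\dots,F_K$ is
$$\mathcal B=\{\mathbb Q:\ \mathbb Q(z_k\le x)=F_k(x)\ \ \forall x\in\mathbb R,\ k\in[K]\}.$$

> **Problem.** Find marginals for which Algorithm 1 has small regret under every $\mathbb Q\in\mathcal B$. How small can this regret be?

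## 3 Distributionally Robust Perturbations

The coupling used by DOPA changes with the reward estimates. An adversary with the same freedom prevents learning.

**Proposition 3.1 (Adaptive couplings).** *Let $K\ge3$. If the adversary may choose a new coupling in each round, then it can force $\mathcal R(T)\ge T/12$. This holds even if the marginals are functions of the history.*

*Proof.* In round $t$, set $q_k(x)=\hat u_{t-1,k}+F_k^{-1}(x)$. Among the first three arms, let $i$ be the smallest maximizer of $q_\cdot(3/4)$. Among the other two, let $j$ be the smallest maximizer of $q_\cdot(1/2)$, and let $k$ be the remaining arm.

Couple the block $(1/2,3/4)$ of $k$ with the block $(3/4,1)$ of $i$. Couple the block $(0,1/2)$ of $k$ with the block $(1/2,1)$ of $j$. Arm $k$ loses on both events, so $p_{t,k}\le1/4$. Now give loss $0$ to arm $k$ and loss $1$ to all others. The learner's expected total loss is at least $3T/4$, while that of one of the first three arms is at most $2T/3$. ∎

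We therefore let the adversary choose the coupling once, so that the learner runs an ordinary FTPL algorithm.

**Definition 1 (Robust regret).** The robust regret $\rho(\mathcal B)$ is the supremum of $\mathcal R(T)$ over all $\mathbb Q\in\mathcal B$ and all environments. We set $\rho^\star(K,T)=\inf_{\mathcal B}\rho(\mathcal B)$, where the infimum ranges over all marginal ambiguity sets.

**Remark 1 (Two arms).** If $z_1=0$ and $z_2$ is logistic, then $\mathcal B$ is a singleton and Algorithm 1 is Exp3. Hence $\rho^\star(2,T)=\Theta(\sqrt T)$.

Our main theorem shows that a third arm changes the exponent, and that a number of arms of order $\log T$ changes it again.

**Theorem 3.2 (Optimal robust regret).** *Let $K\ge3$, $T\ge K^8$ and $\Gamma=\min\{2^{K/3}T^{2/3},KT^{3/4}\}$. Then*
$$\frac{\Gamma}{\log^2T}\lesssim\rho^\star(K,T)\lesssim\Gamma\log^3T .$$
*If in addition $T\ge16^K$, then*
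$$\frac{2^{K/3}T^{2/3}}{\log K}\lesssim\rho^\star(K,T)\lesssim K^{7/3}\,2^{K/3}T^{2/3}.$$

We prove the upper bounds in Section 4 and the lower bounds in Section 5.

## 4 Regret Analysis of Robust Perturbations

Fix $\mathbb Q$ and define $\Phi(u)=\mathbb E_z[\max_k(u_k+z_k)-\max_kz_k]$. This potential is always finite, and it satisfies $\Phi(0)=0$ and $\Phi(u)\le\max_ku_k$. If $k(z)$ denotes the winner at $\hat u_{t-1}$, then
$$D_t:=\Phi(\hat u_t)-\Phi(\hat u_{t-1})-p_t^\top\hat r_t=\mathbb E_z\Big[\max_j(\hat u_{t,j}+z_j)-\hat u_{t,k(z)}-z_{k(z)}\Big]\ge0.\tag{1}$$
As $\mathbb E[p_t^\top\hat r_t]=\mathbb E[r_{t,a_t}]$, summing over $t$ gives the identity
$$\mathcal R(T)=\max_k\mathbb E\sum_t r_{t,k}-\mathbb E\,\Phi(\hat u_T)+\mathbb E\sum_tD_t.\tag{2}$$
If $\hat r_t=-xe_k$ with $x\ge0$, then (1) reduces to
$$D_t=\mathbb E_z\big[(x-\text{margin})_+\,\mathbf 1\{k\text{ wins at }\hat u_{t-1}\}\big].\tag{3}$$
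Let $\tau_k(u,x)$ be the probability that $k$ wins at $u$ with a margin less than $x$.

**Lemma 4.1 (Near-ties control the regret).** *If $z\ge0$ almost surely, then*
$$\mathcal R(T)\le\mathbb E\max_kz_k+T\sup_u\sum_{k:\,p_k(u)>0}\tau_k\big(u,1/p_k(u)\big).$$

*Proof.* The conditional mean of $\hat r_{t,k}$ is $r_{t,k}\mathbf 1\{p_{t,k}>0\}\ge r_{t,k}$. Also, $\Phi(u)\ge u_k-\mathbb E\max_jz_j$ for every $k$. Hence the first two terms in (2) sum to at most $\mathbb E\max_kz_k$. Arm $k$ is pulled with probability $p_{t,k}$, in which case (3) gives $D_t\le\tau_k(\hat u_{t-1},1/p_{t,k})/p_{t,k}$. The claim follows. ∎

The marginals thus have two tasks. They must make near-ties rare, and they must stop the coupling from making $p_k(u)$ too small. Our first construction meets the first task with lattices of slightly different spacings, as on a vernier scale. It meets the second by letting the arms take turns in dominating the upper tail.

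**Theorem 4.2 (Lattice perturbations).** *For all $K\ge2$ and $T\ge1$ there are explicit marginals with $\rho(\mathcal B)\lesssim K^{7/3}2^{K/3}T^{2/3}$.*

*Proof.* The claim is trivial if $T<K2^K$. Otherwise, set
$$n=\Big\lceil\Big(\frac{T}{K2^K}\Big)^{1/3}\Big\rceil,\qquad M=2+\frac1K,\qquad\sigma=2(K+1)M^{K+2},\qquad B=2\sigma Kn^2,$$
and note that $\sigma\lesssim K2^K$. Define the *shells* $I_0=[0,B)$ and $I_j=[2^jB,(2^j+1)B)$ for $j\ge1$.

The noise $z_k$ falls into $I_j$ with probability $M^{-j}$ for each $j\ge1$ with $j\equiv k\pmod K$. With the remaining probability it falls into $I_0$. Given its shell, $z_k$ is uniform on the first $n$ points of the lattice
$$\Lambda_k=\sigma(Kn+k)\mathbb Z$$
in that shell. These points exist because $B\ge n\sigma(Kn+k)$. Under any coupling,
$$\mathbb E\max_kz_k\le B+B\sum_{j\ge1}(2/M)^j=(2K+1)B.\tag{4}$$

Fix a coupling, a vector $u$ and an arm $k$. Set $\Delta=\max_iu_i-u_k$, and let $h\ge0$ be the smallest integer with $\Delta<(2^h+1)B$. As $z\ge0$, arm $k$ can win only from shells with index at least $h$. These shells have total probability $\pi_k\le2M^{-h}$ under $F_k$.

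We first bound $p_k(u)$ from below. Choose $j\equiv k\pmod K$ with $h+3\le j\le h+K+2$. Suppose that $z_k\in I_j$ and that no arm lies in a higher shell. Since only arm $k$ uses $I_j$, we have $z_k-z_i>(2^{j-1}-1)B>\Delta$ for all $i\ne k$, and so $k$ wins. The union bound, which holds under any coupling, gives
$$p_k(u)\ge M^{-j}-\sum_{j'>j}M^{-j'}=\frac{M^{-j}}{K+1}\ge\frac{\pi_k}{\sigma}.\tag{5}$$

Next we bound the probability of a near-tie. For $i\ne k$ and any integer $b$ with $0<|b|<n$, we have
$$(Kn+k)b\equiv(k-i)b\not\equiv0\pmod{Kn+i},$$
because $0<|(k-i)b|<Kn$. Any $n$ consecutive points of $\Lambda_k$ are therefore distinct multiples of $\sigma$ modulo $\Lambda_i$. At most $x/\sigma+1$ of them belong to the set $u_i-u_k+[0,x)+\Lambda_i$. If $k$ wins with a margin less than $x$, then $z_k$ belongs to this set for some $i\ne k$. Hence
$$\tau_k(u,x)\le\frac{K\pi_k}{n}\Big(\frac x\sigma+1\Big).\tag{6}$$

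By (5) and (6), $\tau_k(u,1/p_k(u))\le2K/n$. Lemma 4.1 and (4) now yield $\mathcal R(T)\lesssim K^32^Kn^2+K^2T/n$, and the claim follows from the choice of $n$. ∎

When there are many arms, it is better to abandon the second task and to separate the supports more widely.

**Lemma 4.3 (Sparse supports).** *Let $K\ge2$ and $n,h\ge1$ be integers, and set $A=Kn^2h$. There are marginals on $[0,A]$ such that, for every coupling and every $u\in\mathbb R^K$,*
$$\sum_k\tau_k(u,h)\lesssim\frac{K\log A}{n}.$$

*Proof.* Draw points $x_{k,i}$, $k\in[K]$, $i\in[n]$, independently and uniformly from $[0,A]$. Let $F_k$ be uniform on $x_{k,1},\dots,x_{k,n}$.

Fix $u\in\mathbb Z^K$ and reveal the shifted points $u_k+x_{k,i}$ one by one. Call a point *bad* if it is within distance $h+1$ of an earlier one. Each point is bad with conditional probability at most $2(h+1)Kn/A\le4/n$. The number $b(u)$ of bad points thus satisfies
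$$\mathbb E\,2^{b(u)}\le(1+4/n)^{Kn}\le e^{4K}.$$
By Markov's inequality and a union bound, some realization satisfies $b(u)\lesssim K\log A$ for all $u\in\{0,\dots,K(A+h+2)\}^K$. Fix this realization.

Points that are not bad are more than $h+1$ apart, so at most two of them lie within distance $h+1$ of any bad point. Therefore at most $3b(u)$ points lie within distance $h+1$ of another point.

Now take any $u\in\mathbb R^K$. Round its coordinates down, cap the gaps between consecutive sorted coordinates at $A+h+2$, and translate the result into the above grid. Shifted points that were within distance $h$ remain within distance $h+1$. Hence only $\mathcal O(K\log A)$ of the points $u_k+x_{k,i}$ lie within distance $h$ of another. A winner with margin less than $h$ must occupy one of these points, and each of them has probability $1/n$. ∎

**Theorem 4.4 (Sparse perturbations).** *For all $K\ge2$ and $T\ge1$ we have $\rho^\star(K,T)\lesssim KT^{3/4}\log(KT)$.*

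*Proof.* Apply Lemma 4.3 with $h=n=\lceil T^{1/4}\rceil$. If $p_k(u)\le1/n$, then $\tau_k(u,1/p_k(u))\le1/n$. Otherwise, $\tau_k(u,1/p_k(u))\le\tau_k(u,n)$. Lemma 4.1 thus gives $\mathcal R(T)\lesssim Kn^3+TK\log(Kn)/n$. ∎

**Remark 2 (Unknown couplings).** The learner need not know $\mathbb Q$. Following Neu and Bartók [2013], replace $1/p_{t,a_t}$ with the number $J$ of fresh noise samples needed until $a_t$ wins again. Then (2) still holds, and the $k$-th summand in Lemma 4.1 becomes $p_k\mathbb E[J\tau_k(u,J)]$, where $\mathbb EJ=1/p_k$ and $\mathbb EJ^2\le2/p_k^2$. In Theorem 4.2 this is at most $3K/n$ by (5) and (6). In Theorem 4.4 it is at most $\tau_k(u,n)+2/n$, because $\tau_k(u,J)\le\tau_k(u,n)+p_kJ/n$. Both bounds therefore persist.

## 5 Optimality of Robust Perturbations

Throughout this section we fix arbitrary marginals, assume $K\ge3$ and write $\rho=\rho(\mathcal B)$. We first show that a small robust regret confines the bulk of the noise to a short interval.

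**Lemma 5.1 (Range of the noise).** *We have $\rho\ge1/2$. If $\rho\le T/200$, then, after adding a common constant to all perturbations, $|F_k^{-1}(x)|\le R:=400\rho$ for all $k\in[K]$ and $x\in[1/4,3/4]$.*

*Proof.* Use the independent coupling. Consider the environment that gives loss $1$ to all arms except $k$ in the first $h\le T$ rounds and assigns no other losses. Taking $h=1$ and an arm with $p_k(0)\le1/2$ proves the first claim.

Now take $h=\lceil96\rho\rceil\le98\rho$, any $k$ and any $j\ne k$. For $t\le h$, Markov's inequality shows that $\hat u_{t-1,j}\ge-2h$ with probability at least $1/2$. Since $\hat u_{t-1,k}=0$, we obtain $\rho\ge(h/2)\,\mathbb Q(z_j-z_k>2h)$.

Shift the noise so that $z_1$ has median $0$. Independence gives $\mathbb Q(|z_k|>2h)\le8\rho/h$ for $k\ne1$. Comparing $z_1$ with $z_2$ then gives $\mathbb Q(|z_1|>4h)\le12\rho/h$. Both bounds are at most $1/8$, and $4h\le R$. ∎

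Measures on a short interval can be shifted so that they overlap. The next lemma creates many disjoint overlaps at once. We call the members of the set $V$ *victims*.

**Lemma 5.2 (Collisions).** *Let $m\ge3$, and let $b_1,\dots,b_m$ be measures of mass $1/4$ on $\{0,\dots,N-1\}$. Let $0<g\le\frac1{32}\min\{1,\sqrt{m/N}\}$. Then there are integers $0\le d_k\le\max\operatorname{supp}b_k$, a set $V\subset[m]$ with $|V|\ge m/16$, and masses $w_{kj}(x)\ge0$, indexed by $k\in V$, $j\notin V$ and integers $x\ge0$, such that*
$$\sum_{j,x}w_{kj}(x)=g,\qquad\sum_jw_{kj}(x)\le b_k(x+d_k),\qquad\sum_kw_{kj}(x)\le b_j(x+d_j).$$

*Proof.* Suppose first that at least $m/2$ measures have an atom of mass at least $g$. Shift these atoms to $0$, pair up the measures, and make one member of each pair a victim. This yields at least $m/6$ victims. Here and below, unspecified shifts are zero.

Otherwise, $m'>m/2$ measures have only atoms smaller than $g$. We process them in increasing order of their medians $c_k$. We maintain a pool $\alpha$, initially zero, of unused mass belonging to non-victims. Measure $k$ is treated as follows.

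* If $\sum_x\min\{\alpha(x),b_k(x+d)\}\ge g$ for some integer $d\ge0$, make $k$ a victim with $d_k=d$. Match mass $g$ of this overlap and remove it from the pool.
* Otherwise, set $d_k=0$. For all $x\le c_k$, raise $\alpha(x)$ to $\max\{\alpha(x),b_k(x)\}$ using the mass of $b_k$.

When $k$ is processed, we have $\alpha\le g$ pointwise, and $\alpha$ is supported on $[0,c_k]$. Writing $|\alpha|$ for its total mass, we find
$$\sum_{d=0}^{N-1}\sum_x\min\{\alpha(x),b_k(x+d)\}\ge\frac1g\sum_x\alpha(x)\sum_{y\ge c_k}b_k(y)\ge\frac{|\alpha|}{8g}.$$
The second case can therefore occur only if $|\alpha|<8g^2N\le m/128$. Each occurrence adds at least $1/8-g\ge1/16$ to the pool, while each victim removes $g\le1/16$.

Suppose that the second case occurs $n$ times, where $n\geq1$ because the pool starts empty. Just before its last occurrence we have $(n-1-|V|)/16\le|\alpha|\le m/128$. Hence
$$m/4<m'-1=n-1+|V|\le2|V|+m/8,$$
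which proves the claim. ∎

The next lemma converts a single overlap into regret.

**Lemma 5.3 (Exploiting one near-tie).** *Suppose that parts of mass $\gamma>0$ of the blocks $(1/4,3/4)$ of two arms $i$ and $j$ can be coupled so that $Z=z_i-z_j$ lies in an interval $(\beta,\beta+1)$. Then $\rho\gtrsim\gamma T$.*

*Proof.* In addition, couple the block $(3/4,1)$ of each of the two arms with the block $(0,1/4)$ of the other. Then $\mathbb Q(Z>\beta)\ge1/4$ and $\mathbb Q(Z<\beta+1)\ge1/4$. With $\gamma'=\mathbb Q(\beta<Z<\beta+1)\ge\gamma$, define
$$\omega_i=\mathbb Q(Z\ge\beta+1)+\gamma'/2,\qquad\omega_j=\mathbb Q(Z\le\beta)+\gamma'/2.$$
These weights sum to $1$, and both are at least $1/8$.

Let $\zeta_t=\max\{\omega_i-p_{t,i},\,\omega_j-p_{t,j}\}\ge0$. The environment gives loss $0$ to one arm attaining this maximum and loss $1$ to all other arms. The learner's conditional expected loss exceeds the $\omega$-weighted loss of $i$ and $j$ by exactly $\zeta_t$. Thus $\rho\ge\sum_t\mathbb E\zeta_t$.

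Set $\Delta_t=\hat u_{t-1,j}-\hat u_{t-1,i}$. Arm $i$ wins only if $Z\ge\Delta_t$, and arm $j$ wins only if $Z\le\Delta_t$. Hence $\zeta_t\ge\gamma/2$ whenever $\Delta_t\notin(\beta,\beta+1)$.

If $\zeta_t<\gamma/16$, then $\Delta_t$ lies in this interval and $p_{t,i},p_{t,j}\ge1/16$. With probability at least $1/16$, the learner then pulls the member of $\{i,j\}$ that has loss $1$. Its estimate drops by at least $1$, so that $\zeta_{t+1}\ge\gamma/2$. It follows that $\mathbb E[\zeta_t+\zeta_{t+1}]\ge\gamma/32$ for all $t<T$. Together with $\rho\ge1/2$, this proves the claim. ∎

**Proposition 5.4 (Three arms suffice).** *If three arms satisfy $F_k^{-1}(1/2)-F_k^{-1}(1/4)\le W$ for some $W\ge1$, then $\rho\gtrsim T/\sqrt W$. Moreover, all marginals satisfy $\rho\gtrsim T^{2/3}$.*

*Proof.* Divide the blocks $(1/4,1/2)$ of the three arms into $N\lesssim W$ half-open cells of length $1/2$. Apply Lemma 5.2 with $m=3$ and $g\gtrsim W^{-1/2}$. A victim shares mass at least $g/2$ with one of the other two arms, and Lemma 5.3 applies to this pair.

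For the second claim we may assume $\rho\le T/200$. Lemma 5.1 then allows $W=2R$, which gives $\rho\gtrsim T/\sqrt\rho$. ∎

In the Fréchet ambiguity sets of Li et al. [2024], $z_k$ is distributed as $\eta_k\xi$ for a fixed random variable $\xi$. Such sets are far from optimal when there are many arms.

**Corollary 5.5 (Fréchet ambiguity sets).** *Suppose that the distribution function of $\xi$ is continuous and is continuously differentiable between its quartiles. Then there is $c_\xi>0$ such that $\rho\ge c_\xi T^{1-1/K}$ for all $\eta_1,\dots,\eta_K>0$.*

*Proof.* After rescaling $\xi$, its block $(1/4,3/4)$ dominates $c>0$ times the uniform distribution on an interval of length $1/2$. We may assume $\rho\le T/200$. By Lemma 5.1, the numbers $\tilde\eta_k=\max\{1,\eta_k\}$ lie in $[1,4R]$. Hence two arms with $\eta_i\le\eta_j$ satisfy $\tilde\eta_i/\tilde\eta_j\ge(4R)^{-1/(K-1)}$.

If $\eta_i\ge1$, translate the interval of arm $i$ into that of arm $j$. Otherwise, couple it with a subinterval of length $\min\{1,\eta_j\}/2$. In both cases Lemma 5.3 applies with $\gamma=c\,\tilde\eta_i/\tilde\eta_j$. Thus $\rho\gtrsim cT\rho^{-1/(K-1)}$. ∎

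To go beyond $T^{2/3}$, the adversary must make the victims unlikely to win. Their estimates then move in long jumps, and wider near-ties become costly. The next lemma shows that a few optimistically coupled arms can hide all others. Its doubling argument is the source of the factor $2^{K/3}$.

**Lemma 5.6 (Covering).** *Let $\delta\in(0,1)$.*

*(i) For any finite family of non-increasing functions $G_k:\mathbb R\to[0,1]$, there is an index set $S$ with $|S|\le1+\log_2(1/\delta)$ and $G_k\le\delta+\sum_{j\in S}G_j$ for all $k$.*

*(ii) Let $S$ and $V$ be finite, disjoint and nonempty, and let $\nu_k$, $k\in S\cup V$, be measures on $\mathbb R$ with a common mass $\theta$. Suppose that $\nu_k[x,\infty)\le\delta+\sum_{j\in S}\nu_j[x,\infty)$ for all $k\in V$ and $x\in\mathbb R$. Then these measures admit a coupling $(Y_k)$ with $\max_{k\in V}Y_k\le\max_{j\in S}Y_j$ outside an event of mass at most $\delta$.*

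*Proof.* (i) The functions $n_k=\lfloor G_k/\delta\rfloor$ are constant on each piece of a finite partition of $\mathbb R$ into intervals. Starting with $S=\emptyset$, traverse these intervals from right to left. As long as some $k$ satisfies $n_k>\Sigma:=\sum_{j\in S}n_j$ on the current interval, add $k$ to $S$.

Moving left cannot decrease $\Sigma$, and each addition raises it to at least $2\Sigma+1$. The $i$-th index added therefore satisfies $2^{i-1}\le n_k\le1/\delta$. At the end, $n_k\le\sum_{j\in S}n_j$ everywhere, which proves (i).

(ii) We combine the coupling of Lai and Robbins [1976] with a shift of quantiles as in Rüschendorf [1982]. Write the uppermost part of mass $\theta$ of $\sum_{j\in S}\nu_j$ as $\sum_{j\in S}\nu_j^+$, where $\nu_j^+\le\nu_j$. Partition the sample space into events $E_j$ with the masses of the $\nu_j^+$. Let $Y_j$ follow $\nu_j^+$ on $E_j$ and $\nu_j-\nu_j^+$ elsewhere.

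The variable $Y$ that equals $Y_j$ on $E_j$ has tail function $\min\{\theta,\sum_{j\in S}\nu_j[x,\infty)\}$. The tail of $\nu_k$, $k\in V$, exceeds this function by at most $\delta$. On an enlarged space, write $Y$ as a non-decreasing function of a variable $U$ with Lebesgue distribution on $(0,\theta)$. For $k\in V$, let $Y_k$ be the quantile of $\nu_k$ at level $(U-\delta)\bmod\theta$. Then $Y_k\le Y$ almost everywhere on $\{U>\delta\}$. ∎

**Theorem 5.7 (Lower bound for many arms).** *Let $K\ge12$ and $T\ge K^8$. Set $s=\min\{2^{K-7},T^{1/4}\}$ and $m_0=K-4-\log_2s\ge3$. Then*
$$\rho\gtrsim\frac{m_0\,s^{1/3}\,T^{2/3}}{\log K}.$$

*Proof.* Since $m_0s^{1/3}T^{2/3}\le T$, we may assume $\rho\le T/200$, so that Lemma 5.1 applies. Note that $s\ge2K$, and that $s\lesssim\rho$ by Proposition 5.4.

Call arm $k$ *narrow* if $F_k^{-1}(1/2)-F_k^{-1}(1/4)\le4s$, and *wide* otherwise. If three arms are narrow, then Proposition 5.4 gives $\rho\gtrsim T/\sqrt s$. This suffices because $m_0s^{5/6}\le T^{1/8+5/24}=T^{1/3}$. We may thus assume that at most two arms are narrow.

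*Step 1: Offsets.* Set $\varepsilon=1/(4s)$ and $Y_k=z_k-F_k^{-1}(1/2)$. From now on, blocks refer to the centered variables $Y_k$. For each wide arm, let $G_k(x)$ be the mass that its block $(0,1-\varepsilon)$ assigns to $[x,\infty)$. Lemma 5.6(i) with $\delta=2\varepsilon$ yields a set $S$ of at most $2+\log_2s$ wide arms. It is nonempty because $1-\varepsilon>\delta$.

There are $m\ge m_0$ wide arms outside $S$, and their blocks $(1/2,3/4)$ lie in $[0,2R]$. Divide these blocks into $N\lesssim\rho/s$ cells $[xs/8,(x+1)s/8)$, and apply Lemma 5.2 with
$$g=\min\Big\{\varepsilon,\frac1{32}\sqrt{m/N}\Big\}\gtrsim\min\Big\{\frac1s,\sqrt{\frac{ms}{\rho}}\Big\}.\tag{7}$$
This provides victims $V$, shifts $d_k$ and masses $w_{kj}(x)$. Define $X_k=Y_k-\lambda_k$, where
$$\lambda_k=\begin{cases}0&\text{if }k\in S,\\(d_k+1)s/8&\text{if }k\in V,\\(d_k+3)s/8&\text{for all other wide arms},\\2s&\text{for narrow arms}.\end{cases}$$
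Then $X=z+v$ for a deterministic vector $v$ with $\|v\|_\infty\lesssim\rho$.

*Step 2: The coupling.* We reserve the following disjoint events.

* Each arm has a *safe event* of mass $\varepsilon$, on which it uses its block $(1-\varepsilon,1)$.
* Each triple $(k,j,x)$ has a *tie event* of mass $w_{kj}(x)$. On it, the victim $k$ uses cell $x+d_k$ of its block $(1/2,3/4)$, and arm $j$ uses cell $x+d_j$ of its block $(1/2,3/4)$.

On each reserved event, all other arms are called *low*. The reserved events have total mass $\kappa\le2K\varepsilon\le1/4$. On the events where arm $k$ is low, it uses its block $(0,\kappa_k)$, where $\kappa_k\le\kappa$ is their total mass. The construction has three properties.

1. A low arm has $X_k\le-4s$ if it is wide and $X_k\le-2s$ if it is narrow.
2. On its safe event, an arm has $X_k\ge-3s/8$ if it is wide and $X_k\ge-2s$ if it is narrow. Here we use $d_k\le\max\operatorname{supp}b_k$.
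3. On a tie event, $X_j\ge-3s/8$ and $s/8<X_k-X_j<3s/8$.

The unreserved event has mass $\theta=1-\kappa$. For $j\in S$, the unused part of the law of $Y_j$ is its block $(\kappa-\varepsilon,1-\varepsilon)$, whose tail function is $\min\{\theta,G_j\}$. For $k\in V$, the tail of the unused part is at most
$$\min\{\theta,G_k\}\le\delta+\sum_{j\in S}\min\{\theta,G_j\}.$$
We complete the coupling by Lemma 5.6(ii). As $\lambda_k>0$ for victims, this gives a fourth property.

4. On the unreserved event, $\max_{k\in V}X_k<\max_{j\in S}X_j$ outside a set of mass at most $2\varepsilon$.

*Step 3: The environment.* Write $y=\hat u-v$, so that the scores are $y_k+X_k$. The environment maintains a level $c$, initially $\max_k(-v_k)$, and proceeds in cycles of two phases. The first phase treats the victims, and the second treats all other arms. At the end of a cycle, $c$ decreases by $s$.

During a phase, each treated arm $k$ has the *excess* $x_k=(y_k-c+s)_+$ and receives the loss $\min\{1,p_{t,k}x_k\}$. All other arms receive loss $0$. A pull of a treated arm thus reduces its excess by $\min\{1/p_{t,k},x_k\}$. The phase ends when all treated arms have excess $0$. At all times,
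$$\min\{-v_k,c-s\}\le y_k\le\min\{-v_k,c\}\qquad\forall k\in[K].\tag{8}$$

We now bound the length of a phase, imagining that the process runs forever. By (8) and properties 1 and 2, a wide arm with positive excess wins on its safe event. If some narrow arm has positive excess, then so does the narrow arm with the largest $y_k$, with ties broken by index. This arm also wins on its safe event.

Regard each wide arm as a group, and the narrow arms together as one more group. For a treated group, set
$$H=\sum_{k\text{ in the group}}\big(x_k+s\,\mathbf 1\{x_k>0\}\big)\in\{0\}\cup[s,4s].$$
While $H>0$, some arm $k$ of the group has $x_k>0$ and $p_{t,k}\ge\varepsilon$. If $p_{t,k}x_k\le1$, then $H$ drops by at least $s$ with probability at least $\varepsilon$. Otherwise, $x_k$ drops by $1$ in expectation. In both cases the expected drop is at least $1/4\ge H/(16s)$.

The group is therefore unfinished after $t$ rounds with probability at most $4e^{-t/(16s)}$. A union bound over the groups shows that the expected length of a cycle, given the past, is at most some $L\lesssim s\log K$. By Markov's inequality, at least $\lfloor T/(2L)\rfloor$ cycles are completed by time $T$ with probability at least $1/2$.

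*Step 4: The regret.* After $n_0=\lceil2\|v\|_\infty/s\rceil$ cycles, every cycle starts with $y_k=c$ for all $k$. Consider the first phase of such a cycle and a victim $k$ with excess $s$. Then $y_k=c$, all non-victims have $y_j=c$, and $y\in[c-s,c]^K$.

By properties 1–3, arm $k$ loses wherever it is low. Property 4 then gives
$$p_{t,k}\le\varepsilon+g+2\varepsilon\le1/s.$$
Hence the first pull of $k$ lowers its estimate by exactly $s$. Just before this pull, $k$ wins on all of its tie events with a margin below $3s/8$. By (3), this round has $D_t\ge gs/2$.

Every completed cycle after the first $n_0$ thus contributes at least $|V|gs/2$ to $\sum_tD_t$. As $|V|g\le1$, we obtain
$$\mathbb E\sum_tD_t\ge\frac{T|V|gs}{8L}-(n_0+1)s,\qquad\text{where }(n_0+1)s\lesssim\rho.$$

An arm with $p_{t,k}=0$ receives no loss, so the estimates are unbiased. The first two terms in (2) therefore sum to at least $\mathbb E[\hat u_{T,1}-\max_k\hat u_{T,k}]$. By (8), this is at least $-2\|v\|_\infty-s$, whose absolute value is $\mathcal O(\rho)$. Since $\mathcal R(T)\le\rho$, identity (2) and estimate (7) imply
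$$\rho\gtrsim\frac{T|V|g}{\log K}\gtrsim\frac{Tm}{\log K}\min\Big\{\frac1s,\sqrt{\frac{ms}{\rho}}\Big\}.$$
If the first term attains the minimum, the claim follows from $T/s\ge s^{1/3}T^{2/3}$. Otherwise, it follows by solving for $\rho$. ∎

*Proof of Theorem 3.2.* The upper bounds follow from Theorems 4.2 and 4.4. Indeed, if $\Gamma=2^{K/3}T^{2/3}$, then $\Gamma\le KT^{3/4}\le T$ forces $K\le\log_2T$, and so $K^{7/3}\lesssim\log^3T$.

For $K<12$, the lower bounds follow from Proposition 5.4. For $K\ge12$ we use Theorem 5.7. If $s=2^{K-7}$, which holds in particular when $T\ge16^K$, it gives $\rho\gtrsim2^{K/3}T^{2/3}/\log K$. If $s=T^{1/4}$, then $K=m_0+4+\log_2s\lesssim m_0\log T$, and it gives $\rho\gtrsim KT^{3/4}/\log^2T$. ∎

## 6 Robust Perturbations under Full Information

Suppose now that the learner observes $r_t$ and sets $\hat r_t=r_t$. Let $\rho^\star_{\rm full}$ be the resulting optimal robust regret. The next theorem shows that the exponent $2/3$ is caused by the unknown coupling alone, while the factor $2^{K/3}$ and the exponent $3/4$ come from importance weighting.

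**Theorem 6.1 (Full information).** *For all $K\ge3$ and $T\ge2$,*
$$\min\{T,KT^{2/3}\}\lesssim\rho^\star_{\rm full}(K,T)\lesssim\min\{T,KT^{2/3}\}\log T.$$

*Proof.* Equations (1) and (2) and Lemma 5.1 remain valid with the same proofs.

For the upper bound we may assume $K\le T^{1/3}$. The integrand in (1) is at most $1$, and it vanishes unless the margin is below $1$. Hence $D_t\le\sum_k\tau_k(\hat u_{t-1},1)$. Using Lemma 4.3 with $h=1$ and $n=\lceil T^{1/3}\rceil$, we obtain $\mathcal R(T)\lesssim Kn^2+TK\log(Kn)/n$ as in Lemma 4.1.

For the lower bound, fix marginals with robust regret $\rho\le T/200$. Divide the blocks $(1/2,3/4)$ of the centered variables $Y_k$ into $N\lesssim\rho$ cells of length $1/8$. Apply Lemma 5.2 with $m=K$ and $g=\frac1{32}\min\{1/K,\sqrt{K/N}\}$. Define $v$ by
$$z_k+v_k=Y_k-d_k/8+\tfrac14\mathbf 1\{k\in V\}.$$
Form tie events as in Theorem 5.7, with all other arms low. On each tie event, a victim wins at $v$, and some non-victim trails it by less than $3/8$.

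The environment moves $\hat u$ to $v-(\max_kv_k)\mathbf 1$ in $\mathcal O(\rho)$ rounds. It then gives loss $1$ alternately to $V$ and to its complement. By (1), every second round has $D_t\ge|V|g/2$. The first two terms in (2) have a nonnegative sum because the rewards are deterministic. As $|V|g\le1$, we conclude that
$$\rho\gtrsim T|V|g\gtrsim T\min\{1,K^{3/2}/\sqrt\rho\}.$$
Solving for $\rho$ completes the proof. ∎

## 7 Concluding Remarks and Limitations

FTPL can learn without any assumption on the dependence between its perturbations, provided that this dependence stays fixed. With three or more arms, however, a regret of order $\sqrt T$ requires control over the coupling. The optimistic coupling appears on both sides of this comparison. It gives DOPA its optimal regret, and it lets an adversary push the sampling probabilities of all but $\mathcal O(\log s)$ arms below $1/s$.

Our results have several limitations. The bandit lower bounds concern the importance-weighted estimator of Algorithm 1 and use non-oblivious environments, as allowed in the model of Li et al. [2024]. Other estimators or oblivious environments may admit smaller regret. Theorem 3.2 assumes $T\ge K^8$, although the upper bounds hold for all horizons, and it leaves logarithmic gaps when $K$ grows with $T$. Finally, our marginals depend on $T$, and we have not studied gap-dependent regret in stochastic environments.
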